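# A Representation That ReLU Neurons Cannot Extend Is Approximately A One-Hot Code

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive representations are usually analyzed through the spectrum of the augmentation graph. That spectrum is uninformative when augmentations are weak and the architecture determines what is learned. We prove a structure theorem that needs no graph. If every ReLU neuron placed on a $d$-dimensional representation is within $\eta$ of a linear predictor, then in every direction the representation is within $O(\eta)$ of a one-hot code for exactly $d$ classes. The constant is universal. If the neurons add $m$ new directions, then all but $O(m/\delta^2)$ directions are within $\delta+O(\eta)$ of a one-hot code. It follows that, for any architecture, a gap in the *learned* Kernel PCA eigenvalues certifies latent classes once neither the last layer nor one extra neuron can improve the spectral contrastive loss. The proof also gives a constant-factor algorithm for rounding a subspace to a clustering in spectral norm, improving an earlier square-root guarantee.

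## 1 Introduction

A contrastive learning problem consists of a distribution $p(Z)$ of examples and a distribution $p(A|Z)$ of augmented views. We take the set $\mathcal A$ of views to be finite, with a marginal $p(a)$ of full support. Two views of one example form a positive pair, with law $p_+(a_1,a_2)=\sum_z p(z)p(a_1|z)p(a_2|z)$. Johnson et al. (2023) asked which representation best serves all targets of the following kind.

**Assumption 1.1 (Approximate view-invariance).** The target $g:\mathcal A\to\mathbb R$ has discrepancy
$$\mathcal D(g):=\mathbb E_{p_+}\big[(g(a_1)-g(a_2))^2\big]\le\varepsilon .$$

They showed that the top $d$ eigenfunctions of the positive-pair Markov chain are minimax optimal for linear prediction. The worst-case error is $\varepsilon/(2-2\lambda_{d+1})$, where $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of the chain.

They also identified where this account stops. Realistic augmentations of different examples barely overlap, so very many eigenvalues are essentially one (Saunshi et al., 2022). The learned kernel then departs from the true one, and inductive bias selects the features. What can be said about the representation in this regime?

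Our starting point is that $x\mapsto(x-b)_+$ never increases the discrepancy. A network that has found some view-invariant features can therefore build more by applying a single neuron to them. This fails only if every such neuron is already close to a linear combination of the features. One-hot class codes have that property, and we ask whether anything else has it, even approximately.

Our main result, Theorem 2.3, is that nothing else does. The bound is linear in the error and holds in the worst direction. It does not depend on the dimension, the class sizes or the data distribution.

We then return to contrastive learning. Section 3 shows that the eigenvalues of a trained model can certify latent classes without approximating the true eigenvalues. Section 4 shows that any representation far from a one-hot code can be enlarged by a small ReLU layer at a bounded cost in view-invariance. We finish with examples that delimit these results.

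## 2 Neurons Detect Every Departure From A One-Hot Code

Write $\langle f,g\rangle=\mathbb E_{p(a)}[f(a)g(a)]$, with norm $\|\cdot\|$ and orthogonal projections $\Pi$. We identify a representation with its space $\mathcal F$ of linear predictors, and let $d=\dim\mathcal F$. Positive pairs play no role in this section.

### 2.1 Measuring What A Neuron Adds

**Definition 2.1.** The **neurons** over $\mathcal F$ are
$$\mathcal N(\mathcal F)=\{(v-b)_+ : v\in\mathcal F,\ \|v\|\le1,\ b\ge0\}.$$
For an integer $m\ge0$, let
$$\eta_m(\mathcal F)=\inf_{\mathcal F'\supseteq\mathcal F,\ \dim\mathcal F'\le d+m}\ \ \max_{g\in\mathcal N(\mathcal F)}\operatorname{dist}(g,\mathcal F').$$

Thus $\eta_0$ is the largest error of a linear probe on a task that one neuron solves exactly. The quantity $\eta_m$ is the error that remains after adding the best $m$ features.

### 2.2 Measuring The Distance To A Code

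**Definition 2.2.** A **code space** is the span $W$ of the indicators of disjoint nonempty sets $S_1,\dots,S_k\subseteq\mathcal A$, called classes. For an integer $j\ge0$, let
$$\Delta_j(\mathcal F)=\min_{W,\ \mathcal F_0}\ \ \max_{v\in\mathcal F_0,\ \|v\|\le1}\operatorname{dist}(v,W),$$
where $W$ is a code space with at most $d$ classes and $\mathcal F_0\subseteq\mathcal F$ has codimension at most $j$.

Some views may belong to no class. If $\Delta_0<1$, the best code has exactly $d$ classes and $\Delta_0=\|\Pi_{\mathcal F}-\Pi_W\|_{\rm op}$. This controls every class relative to its own mass, and every linear predictor, as a minimax guarantee requires. The quantity $\Delta_j$ excuses $j$ directions.

### 2.3 The Two Measurements Agree In Every Dimension

**Theorem 2.3.** There is a universal constant $C$ such that, for every $p$, every $\mathcal F$ and all integers $j,m\ge0$,
$$\Delta_j(\mathcal F)^2\le C\Big(\eta_m(\mathcal F)^2+\frac{m}{j+1}\Big).\tag{1}$$
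For $j=m=0$ the bound is two-sided:
$$\tfrac12\,\eta_0(\mathcal F)\le\Delta_0(\mathcal F)\le\sqrt C\,\eta_0(\mathcal F).\tag{2}$$

See Appendix A for the proof. Biases enter only in its last step. If only $b=0$ is allowed, the theorem holds with indicators replaced by nonnegative functions with disjoint supports. In other words, an approximate sublattice of $L^2(p)$ is close to an exact one, uniformly in the dimension.

The main difficulty is that errors accumulate if classes are removed one after another. We therefore alternate two operations. One finds half of the missing classes, at the price of a small constant error in all of them. The other restores all errors at once to their original order. For $m=0$ this is an algorithm.

**Corollary 2.4.** Given $p$ and a basis of $\mathcal F$, one can compute a code space $W$ with $d$ classes and $\|\Pi_{\mathcal F}-\Pi_W\|_{\rm op}=O(\Delta_0(\mathcal F))$. The computation uses $O(\log 2d)$ second-order cone programs with $O(d|\mathcal A|)$ variables, and polynomially many further operations on real numbers.

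For the same problem, Sinop (2016) obtained distance $O(\Delta_0^{1/2})$.

## 3 Learned Eigenvalues Certify Latent Classes

Let $h:\mathcal A\to\mathbb R^D$ be an encoder of any architecture. Its spectral contrastive loss (HaoChen et al., 2021) is
$$\mathcal L(h)=-2\,\mathbb E_{p_+}\big[h(a_1)^\top h(a_2)\big]+\mathbb E_{p\times p}\big[(h(a_1)^\top h(a_2))^2\big].$$
Kernel PCA diagonalizes the operator $(\hat Kf)(a)=\mathbb E_{a'}[h(a)^\top h(a')f(a')]$. Let $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ be its eigenvalues, and let $\hat{\mathcal F}_i$ be the span of its first $i$ eigenfunctions. Beyond the rank of $\hat K$, set $\hat\lambda_i=0$ and let $\hat{\mathcal F}_i$ be its range.

We need only a local optimality condition.

**Definition 3.1.** Let $\gamma\ge0$. The encoder $h$ is **$\gamma$-stationary** for a set $\mathcal G$ of functions if

1. no square matrix $B$ has $\mathcal L(Bh)<\mathcal L(h)$, and
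2. for each $g\in\mathcal G$, the derivative of $s\mapsto\mathcal L\big((h,\sqrt s\,g)\big)$ at $s=0$ is at least $-2\gamma$.

The first condition says that the last layer has converged. The second says that switching on $g$ as an extra output gives little descent.

**Theorem 3.2.** Let $d\le\operatorname{rank}\hat K$, and let $h$ be $\gamma$-stationary for $\mathcal N(\hat{\mathcal F}_d)$. For all $j,m\ge0$ with $\hat\lambda_{d+m+1}<1$,
$$\Delta_j(\hat{\mathcal F}_d)^2\le C\Big(\frac{1-\hat\lambda_d+\gamma}{1-\hat\lambda_{d+m+1}}+\frac m{j+1}\Big).$$

No eigenvalue of the true chain appears. The learned kernel may have negative entries, and it may miss almost all view-invariant functions. The classes are nevertheless consistent with the augmentations, and they explain every view-invariant target for which training has become stationary.

**Corollary 3.3.** Let $d\le\operatorname{rank}\hat K$, and let $h$ be $\gamma$-stationary for some $\mathcal G\supseteq\mathcal N(\hat{\mathcal F}_d)$. Suppose $\hat\lambda_{d+1}<1$ and $\omega:=(1-\hat\lambda_d+\gamma)/(1-\hat\lambda_{d+1})<1/C$. Then there are classes $S_1,\dots,S_d$, with code space $W$, such that

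1. $\|\Pi_{\hat{\mathcal F}_d}-\Pi_W\|_{\rm op}^2\le C\omega$;
2. $p_+(a_2\notin S_i\mid a_1\in S_i)=O(\omega)$ for every $i$;
3. every $g\in\mathcal G$ with $\|g\|\le1$ that satisfies Assumption 1.1 has
$$\|g-\Pi_Wg\|^2\le\frac{\varepsilon}{1-\hat\lambda_{d+1}}+O(\omega).$$

Here $\Pi_Wg$ predicts the mean of $g$ on each class, and zero outside the classes. Both statements are proved in Appendix B.1.

## 4 All Other Representations Generate New View-Invariant Features

Johnson et al. (2023) judge a representation by two criteria: its worst-case approximation error, and the discrepancy of its least invariant predictor,
$$\operatorname{Inv}(\mathcal F)=\max_{v\in\mathcal F,\ \|v\|=1}\mathcal D(v).$$
Theorem 2.3 limits how well both can be met. Suppose $\operatorname{dist}(g,\mathcal F)^2\le\beta\,\mathcal D(g)$ holds just for the neurons over $\mathcal F$. Then $\eta_0^2\le\beta\operatorname{Inv}(\mathcal F)$, so the product of the two criteria is at least $\Delta_0(\mathcal F)^2/C$.

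The case $m>0$ gives more. The number of available new features is proportional to the number of directions that no code explains.

**Theorem 4.1.** There is a universal $c>0$ with the following property. Suppose $\Delta_{s-1}(\mathcal F)\ge\delta>0$, and let $1\le t\le\lceil c\delta^2s\rceil$. Then there are $2t-1$ neurons over $\mathcal F$, and $t$ linear combinations of them, that extend $\mathcal F$ to a space $\mathcal F^+$ with
$$\dim\mathcal F^+=d+t,\qquad\operatorname{Inv}(\mathcal F^+)\le\frac{\operatorname{Inv}(\mathcal F)}{c\,\delta^2}.$$

See Appendix B.2 for the proof. The theorem assumes nothing about the augmentations or about how $\mathcal F$ was trained.

## 5 Related Work

Latent classes are a common hypothesis in contrastive learning theory. They appear as conditional independence in Saunshi et al. (2019), and as clusters compatible with a function class in Parulekar et al. (2023). HaoChen and Ma (2023) treat inductive bias by assuming either clusters or approximate eigenfunctions that the architecture can implement. Corollary 3.3 instead derives classes from properties of the trained encoder.

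Spectral graph theory derives clusters from the true spectrum. Lee et al. (2014) obtain conductance bounds independent of $k$ when the $2k$-th and $4k$-th Laplacian eigenvalues differ by a factor of order $\log^2k$. Oveis Gharan and Trevisan (2014) find exactly $k$ well-connected clusters under a gap that is polynomial in $k$. Li (2026) proves the sharp higher-order Cheeger inequality without a gap. Taking $\hat K$ to be the true operator turns Theorem 3.2 into a statement about graph eigengaps, but that special case is not our contribution. A true eigengap constrains all functions on $\mathcal A$, whereas Theorem 2.3 tests only single neurons and has no graph to cut.

The exact case of Theorem 2.3 follows from the classical description of finite-dimensional vector lattices (Schaefer, 1974). Oikhberg and Tradacete (2017) study a related stability question for disjointness-preserving operators. Kitaev (2024) proves dimension-free stability of approximate $C^*$-algebras, which in the commutative case concerns the supremum norm. We know of no earlier dimension-free stability theorem for sublattices of $L^2$.

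Several ingredients have precedents. Alternating enlargement with error reduction is the strategy of both Sinop (2016) and Kitaev (2024); Sinop assumes that a nearby clustering exists. Passing by duality from weighted averages to disjoint supports goes back to Dor (1975). Lemma A.3 uses the Hermite expansion of an activation, as in Daniely et al. (2016), and Lemma A.5 groups points by direction, as in Lee et al. (2014). Definition 3.1 restricts the usual optimality condition for low-rank factorizations (Burer and Monteiro, 2005) to a function class.

## 6 Examples

**The true spectrum can be uninformative.** Suppose different examples never share a view. Group the examples into $d<|\mathcal Z|$ classes, perturb the one-hot encoder so that it becomes injective, and refit its last layer. Then $\hat\lambda_{d+1}=0$. As the perturbation shrinks, $1-\hat\lambda_d\to0$, and by (2) we may take $\gamma\to0$. Theorem 3.2 therefore applies. Yet $\lambda_{d+1}=1$, both for the true chain and for its image under the encoder.

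**Order $m$ directions must be excused.** Let $p$ be uniform on $m$ triples, and let $\mathcal F$ consist of the functions that sum to zero on each triple. Then $d=2m$ and $\eta_m=0$. Every indicator has at most $2/3$ of its squared norm in $\mathcal F$. For the optimal $W$ this gives $(d-j)(1-\Delta_j^2)\le\operatorname{tr}(\Pi_{\mathcal F}\Pi_W)\le2d/3$. Hence $\Delta_j^2\ge1/5$ for all $j\le m/3$.

**Random neurons are not enough.** Combine one such triple with $d-2$ genuine classes. For a uniformly random unit $v\in\mathcal F$, we have $\mathbb E\operatorname{dist}(v_+,\mathcal F)^2\le2/d$. However, the vector $(1,-1,0)$ on the triple shows that $\eta_0^2\ge1/6$, so $\Delta_0$ stays bounded away from zero.

## 7 Discussion

One-hot codes are, robustly and in every dimension, the only representations that a ReLU neuron cannot extend. This gives a description of contrastive representations that remains valid when the learned and true kernels disagree.

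Our statements concern population quantities, and the constant $C$ produced by the proof is very large. We do not show that gradient descent reaches the stationarity of Definition 3.1, or that learned spectra on real data have gaps. We also leave open whether the term $m/(j+1)$ in (1) can be dropped once $j$ exceeds a constant multiple of $m$.

## Appendix A Proof of the structure theorem

### A.1 Notation and basic estimates

Fix $\eta>\eta_m(\mathcal F)$. Choose $\mathcal F'\supseteq\mathcal F$ of dimension at most $d+m$ such that every neuron is within $\eta$ of $\mathcal F'$. Let $M$ be the orthogonal complement of $\mathcal F$ in $\mathcal F'$, and write
$$e(f)=\operatorname{dist}(f,\mathcal F),\qquad e'(f)=\operatorname{dist}(f,\mathcal F'),\qquad\text{so that}\quad e(f)^2=e'(f)^2+\|\Pi_Mf\|^2 .$$
For a vector- or matrix-valued $F$, let $|F|$ be its pointwise Euclidean norm and $\|F\|^2=\mathbb E|F|^2$. Projections act on each coordinate, and squared distances are summed over coordinates. All direct sums are orthogonal, and $O(\cdot)$ hides universal constants.

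Replacing $f$ by $\Pi_{\mathcal F}f$, and using $|v|=v_++(-v)_+$, gives for all $f$ and all $b\ge0$
$$e'\big((f-b)_+\big)\le e(f)+\eta\|f\|,\qquad e'(|f|)\le e(f)+2\eta\|f\|.\tag{3}$$

If $\|\sum_ic_if_i\|\le R|c|$ for all vectors $c$, then $\sum_i\langle f_i,g\rangle^2\le R^2$ for every unit $g$. Hence every subspace $X$ satisfies
$$\sum_i\|\Pi_Xf_i\|^2\le R^2\dim X.\tag{4}$$

A **system** is a possibly empty list of nonnegative unit-norm functions with disjoint supports.

**Lemma A.1.** If $(w_i)$ is a system and $w=\sum_ic_iw_i$, then
$$e'(w)^2\le4\sum_ic_i^2e(w_i)^2+16\eta^2|c|^2 .$$

*Proof.* Suppose first that $c\ge0$. Averaging over random signs shows that some $f=\sum_i\pm c_iw_i$ has $e(f)^2\le\sum_ic_i^2e(w_i)^2$. Since $|f|=w$, (3) gives the claim with constants $2$ and $8$. In general, use $e'(w)^2\le2e'(w_+)^2+2e'((-w)_+)^2$. ∎

**Lemma A.2.** Let $Y$ be a subspace on which $e'(y)\le\epsilon\|y\|$, where $\epsilon<1$, and let $Y'=\mathcal F'\cap Y^\perp$. Then $\dim Y'=\dim\mathcal F'-\dim Y$, and for all $f$,
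$$\operatorname{dist}(f,Y\oplus Y')\le e'(f)+\epsilon\|f\|.$$

*Proof.* The projection $\Pi'=\Pi_{\mathcal F'}$ is injective on $Y$, and $\mathcal F'=\Pi'Y\oplus Y'$. Write $\Pi'f=\Pi'y+y'$ accordingly. Then $\|\Pi'y\|\le\|f\|$. The angle between $y$ and $\Pi'y$ has sine at most $\epsilon$, so $\operatorname{dist}(\Pi'y,Y)\le\epsilon\|f\|$. ∎

For a vector $x$, define the matrix $\Psi(x)=xx^\top/|x|$, with $\Psi(0)=0$. Note that $|\Psi(x)|=|x|$. The next lemma passes from single neurons to this multivariate map with no loss in the dimension.

**Lemma A.3.** We have $|\Psi(x)-\Psi(y)|^2\le2|x-y|^2$. For every $F:\mathcal A\to\mathbb R^n$,
$$e'(\Psi(F))\le\sqrt\pi\,\big(e(F)+2\eta\|F\|\big).$$

*Proof.* Let $\kappa$ be the cosine between $x$ and $y$. Then $|\Psi(x)-\Psi(y)|^2=(|x|-|y|)^2+2|x||y|(1-\kappa^2)$, and $1-\kappa^2\le2(1-\kappa)$. This proves the first claim.

For a standard Gaussian vector $\xi$, rotating $x$ onto a coordinate axis shows that
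$$\mathbb E_\xi\big[|\xi^\top x|(\xi\xi^\top-I)\big]=\sqrt{2/\pi}\,\Psi(x).$$
The variables $(\xi_i^2-1)/\sqrt2$ and $\xi_i\xi_l$ for $i<l$ are orthonormal. Bessel's inequality, applied to the random function $(I-\Pi_{\mathcal F'})|\xi^\top F|$, gives
$$\tfrac1\pi\,e'(\Psi(F))^2\le\mathbb E_\xi\, e'(|\xi^\top F|)^2 .$$
By (3) and Minkowski's inequality, the right side is at most $(e(F)+2\eta\|F\|)^2$. ∎

### A.2 Reducing all errors at once

Set $\theta=1/100$ and $C_0=2\cdot10^4$.

**Lemma A.4.** Suppose a system $w_1,\dots,w_k$ has $e(w_i)\le\theta$ for all $i$. Then there is a system $\tilde w_1,\dots,\tilde w_k$ with
$$e(\tilde w_i)^2\le C_0\eta^2+\mu_i,\qquad\mu_i\ge0,\qquad\sum_i\mu_i\le C_0m .$$

*Proof.* Let $v_i=\Pi_{\mathcal F}w_i$. Let $\mathcal X$ be the compact convex set of tuples $x=(s_i|v_i|)_{i\le k}$, where the functions $s_i\ge0$ satisfy $\sum_is_i^2\le1$ pointwise. Define the convex functions
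$$J_i(x)=\frac{e'(x_i)^2}{4\pi\eta^2}+\frac{\|x_i-w_i\|^2}{2\theta^2}.$$

Take a unit vector $c$ with positive entries, and put $F=(c_iv_i)_i$ and $F^0=(c_iw_i)_i$. The tuple $x_i=\Psi(F)_{ii}/c_i$ lies in $\mathcal X$, with $s_i=|F_i|/|F|$ where $F\ne0$. Disjointness gives $\Psi(F^0)_{ii}=c_iw_i$. We have $e(F)=0$, $\|F\|\le1$ and $\|F-F^0\|\le\theta$, so Lemma A.3 yields $\sum_ic_i^2J_i(x)\le2$.

By continuity, $\min_{x\in\mathcal X}\sum_iq_iJ_i(x)\le2$ for every probability vector $q$. This expression is continuous, convex in $x$ and linear in $q$, on compact convex sets. The minimax theorem therefore provides a single $x\in\mathcal X$ with $J_i(x)\le2$ for all $i$. In particular,
$$e'(x_i)\le6\eta,\qquad\|x_i-w_i\|\le2\theta.\tag{5}$$

Put $\bar v_i=v_i/\sqrt2$ and $y_i=(x_i-|\bar v_i|)_+$. Wherever $y_i>0$ we have $s_i^2>1/2$, so the $y_i$ have disjoint supports. By (5), $y_i$ is within $3\theta$ of $(1-1/\sqrt2)w_i$, so $\|y_i\|\ge1/4$. Since $x_i\ge0$,
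$$y_i=(x_i-\bar v_i)_++(x_i+\bar v_i)_+-x_i-|\bar v_i| .$$
Moreover $e(x_i\pm\bar v_i)\le6\eta+\|\Pi_Mx_i\|$ and $\|x_i\pm\bar v_i\|\le2$. Thus (3) gives $e'(y_i)\le24\eta+2\|\Pi_Mx_i\|$.

The functions $\tilde w_i=y_i/\|y_i\|$ now satisfy the claimed bound with
$$\mu_i=128\|\Pi_Mx_i\|^2+\|\Pi_M\tilde w_i\|^2 .$$
For every vector $c$, Cauchy–Schwarz gives $(\sum_ic_ix_i)^2\le\sum_ic_i^2v_i^2$ pointwise. So (4) applies with $R=1$ to both $(x_i)$ and $(\tilde w_i)$, and $\sum_i\mu_i\le129m$. ∎

### A.3 Finding half of the missing classes

**Lemma A.5.** Let $F:\mathcal A\to\mathbb R^n$ have orthonormal coordinates spanning $X$, and let $\zeta=\operatorname{dist}(\Psi(F),X)^2$. For $0<\delta\le1$, there are at least $n-8\zeta/\delta^2$ pairs $(u_l,T_l)$ with the following properties. The sets $T_l$ are disjoint, each $u_l\in X$ has unit norm, and
$$|u_l|\le|F|,\qquad u_l>0\text{ on }T_l,\qquad\|u_l1_{\mathcal A\setminus T_l}\|\le\delta .$$

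*Proof.* Consider only views with $F(a)\ne0$. Let $\nu(a)=p(a)|F(a)|^2$, which has total mass $n$. Let $\kappa(a,a')$ be the cosine between $F(a)$ and $F(a')$. The function $u_a=F(a)^\top F/|F(a)|$ has unit norm, which means that $\sum_{a'}\nu(a')\kappa(a,a')^2=1$. Expanding in the coordinates of $F$ gives
$$\|\Pi_X\Psi(F)\|^2=\sum_{a,a'}\nu(a)\nu(a')\kappa(a,a')^3 .$$
Since $\|\Psi(F)\|^2=n$, it follows that
$$\sum_a\nu(a)\ell(a)=\zeta,\qquad\text{where}\quad\ell(a)=\sum_{a'}\nu(a')\kappa(a,a')^2\big(1-\kappa(a,a')\big)\ge0 .$$

Repeatedly pick a remaining view $a_l$ with the smallest $\ell$, as long as $\ell(a_l)\le\delta^2/8$. After each pick, remove the set $R_l$ of remaining views whose direction is within $60^\circ$ of $F(a_l)$. Let $u_l=u_{a_l}$, and let $T_l$ contain all views within $30^\circ$ of $F(a_l)$.

The chosen directions are more than $60^\circ$ apart, so the $T_l$ are disjoint. Outside $T_l$ we have $1-\kappa(a_l,\cdot)>1/8$, so $\|u_l1_{\mathcal A\setminus T_l}\|^2\le8\ell(a_l)\le\delta^2$.

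It remains to count the picks. For $\kappa\ge1/2$ we have $1\le\kappa^2+6\kappa^2(1-\kappa)$, so $\nu(R_l)\le1+6\ell(a_l)$. By the greedy choice,
$$1\ge\nu(R_l)\big(1-6\ell(a_l)\big)\ge\sum_{a\in R_l}\nu(a)\big(1-8\ell(a)/\delta^2\big).$$
Views that are never removed have $1-8\ell(a)/\delta^2<0$. Summing over $l$ proves the lemma. ∎

Applied to a basis of all of $\mathcal F$, this lemma would lose order $\eta^2d$ classes. To avoid that loss, we apply it only where classes are still missing.

**Lemma A.6.** There is a universal $\tau>0$, with $5\tau^2\le\theta/8$, such that the following holds. Let $w_1,\dots,w_k$ be a system and $n=d-k\ge1$. Suppose that
$$e(w_i)\le\tau^2\text{ for all }i,\qquad\eta\le\tau^2,\qquad m\le\tau^4n .$$
Then there is a system of size at least $k+n/2$ whose members all have $e\le\theta$.

*Proof.* Set $\delta=\theta/8$. We choose $\tau$ at the end, and implied constants do not depend on it.

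Let $W$ be the span of the system and $S_i$ the support of $w_i$. Choose $U\subseteq\mathcal F\cap W^\perp$ of dimension $n$, and let $H:\mathcal A\to\mathbb R^n$ list an orthonormal basis of $U$. By Lemma A.1, $e'(y)\le5\tau^2\|y\|$ on $W\oplus U$. Lemma A.2 gives a space $\mathcal E=W\oplus U\oplus Y'$ with $\dim Y'\le m$ and
$$\operatorname{dist}(f,\mathcal E)\le e'(f)+5\tau^2\|f\|\quad\text{for all }f.\tag{6}$$

Let $t_i=\|H1_{S_i}\|$, so that $\sum_it_i^2\le n$. Call $i$ *light* if $t_i\le\tau$, and *heavy* otherwise. The number $q$ of heavy indices is at most $n/\tau^2$. Put
$$\rho_i=\langle w_i,|H|\rangle,\qquad\Lambda=\sum_{i\text{ light}}\rho_i^2 .$$

**Step 1: $\Lambda=O(\tau n)$.** In this step, sums run over light $i$ with $t_i>0$. The other light indices have $\rho_i=0$.

Let $L=\tau^{-1/2}$ and $v=\xi^\top H$ for a standard Gaussian $\xi$. Let $z_i$ be $v$ clipped pointwise to $[-Lt_iw_i,\,Lt_iw_i]$. For independent random signs $\sigma_i$, put $w_\sigma=L\sum_i\sigma_it_iw_i$. Then
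$$\sum_i\sigma_iz_i=\tfrac12\big(|v+w_\sigma|-|v-w_\sigma|\big).$$
By (3), this function has $e'\le e(w_\sigma)+2\eta(\|v\|+\|w_\sigma\|)$. Squaring and averaging over $\sigma$ and $\xi$ gives
$$\mathbb E_\xi\sum_ie'(z_i)^2=O(L^2\tau^4n)=O(\tau^3n).$$
Since $\sum_i\|z_i\|^2\le\|v\|^2$, (6) gives the same bound for $\mathbb E_\xi\sum_i\operatorname{dist}(z_i,\mathcal E)^2$.

The $z_i$ are orthogonal, with norms at most $L\tau=\sqrt\tau$. By (4), $\sum_i\|\Pi_{U\oplus Y'}z_i\|^2\le\tau(n+m)\le2\tau n$. Also, $z_i$ is orthogonal to every $w_l$ with $l\ne i$. Therefore
$$\mathbb E_\xi\sum_i\operatorname{dist}(z_i,\mathbb Rw_i)^2=O(\tau n).\tag{7}$$

We now bound these distances from below. Let $\beta_i=\langle w_i,|v-z_i|\rangle$. The inequality $(|x|-s)_+\le x^2/(4s)$ gives $\mathbb E_\xi\beta_i\le t_i/(4L)$. Since $v\perp w_i$, we have $|\langle z_i,w_i\rangle|\le\beta_i$. Hence
$$\operatorname{dist}(z_i,\mathbb Rw_i)\ge\big\langle w_i,\,|z_i-\langle z_i,w_i\rangle w_i|\big\rangle\ge\langle w_i,|v|\rangle-2\beta_i .$$
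Taking expectations gives $\sqrt{2/\pi}\,\rho_i\le\mathbb E_\xi\operatorname{dist}(z_i,\mathbb Rw_i)+t_i/(2L)$. Squaring, summing and using (7) proves that $\Lambda=O(\tau n)$.

**Step 2: rebuilding the heavy part.** Let $F$ consist of $H$ together with the heavy $w_i$. Its $n+q\le2n/\tau^2$ coordinates are orthonormal. Call their span $X$. By Lemma A.3 and (6),
$$\operatorname{dist}(\Psi(F),\mathcal E)^2=O\big(\tau^4(n+q)\big)=O(\tau^2n).$$

The complement of $X$ in $\mathcal E$ is spanned by the light $w_i$ and $Y'$. On a light $S_i$ we have $|\Psi(F)|=|H|$. So the projection of $\Psi(F)$ onto the light $w_i$ has squared norm at most $\Lambda$. For a unit function $g$, orthonormality of the coordinates of $F$ gives
$$\big|\mathbb E[g\Psi(F)]\big|^2=\sum_l\big\|\Pi_X(gF_l/|F|)\big\|^2\le1,$$
where $F_l/|F|=0$ if $F=0$. Thus $\|\Pi_{Y'}\Psi(F)\|^2\le m$.

Altogether, $\operatorname{dist}(\Psi(F),X)^2=O(\tau n)$. Lemma A.5 supplies at least $n+q-O(\tau n)$ pairs $(u_l,T_l)$.

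**Step 3: making the two parts disjoint.** For light $i$, let
$$S_i'=\{a\in S_i:|H(a)|\le t_iw_i(a)/\delta\},$$
and let $B$ be the union of these sets. Then $\|w_i1_{S_i\setminus S_i'}\|\le\delta$. So $w_i1_{S_i'}$ has norm at least $1/2$ and has $e\le2\delta$.

Next,
$$\|F1_B\|^2\le\sum_{i\text{ light}}t_i\rho_i/\delta\le\sqrt{n\Lambda}/\delta=O(\sqrt\tau\,n).$$
Since $|u_l|\le|F|$ and the $T_l$ are disjoint, only $O(\sqrt\tau\,n)$ indices have $\|u_l1_{T_l\cap B}\|>\delta$. Discard them.

For each remaining $l$, the nonnegative function $y_l=u_l1_{T_l\setminus B}$ is within $2\delta$ of $u_l\in W\oplus U$. Hence $\|y_l\|\ge1/2$ and $e'(y_l)\le3\delta$. By (4), at most $m/\delta^2$ indices have $\|\Pi_My_l\|>\delta$. Discard these too, so that $e(y_l)\le4\delta$.

After normalization, the remaining $y_l$ and the light $w_i1_{S_i'}$ form a system with $e\le8\delta=\theta$. Its size is at least $(n+q)+(k-q)-O(\sqrt\tau\,n)$. This is at least $k+n/2$ for a sufficiently small universal $\tau$. ∎

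### A.4 Proof of Theorem 2.3

We prove (1) with $\eta$ in place of $\eta_m$, and then let $\eta\downarrow\eta_m$. Since $\Delta_j\le1$, we may assume $C_0\eta^2\le\tau^4/2$. Under this assumption, at most $2C_0m/\tau^4$ members of any output of Lemma A.4 have $e>\tau^2$.

**A nearly complete system.** Let $k\le d$ be the largest size of a system whose members all have $e\le\tau^2$, and let $n=d-k$. Suppose that $n>4C_0m/\tau^4$. Apply Lemma A.6, then Lemma A.4, and discard the members with $e>\tau^2$. This gains at least $n/2$ members and loses fewer than $n/2$, which contradicts maximality. Hence $d-k=O(m)$.

Apply Lemma A.4 to the maximal system and discard once more. We obtain a system $(w_i)$, of size between $d-C_1m$ and $d$ for a universal integer $C_1$, with
$$e(w_i)^2\le\min\{\tau^4,\ C_0\eta^2+\mu_i\},\qquad\sum_i\mu_i\le C_0m .$$

**From functions to classes.** By continuity, choose $b_i>0$ with $\langle(w_i-b_i)_+,w_i\rangle=1/2$. Define
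$$S_i=\{w_i>b_i\},\qquad g_i=(w_i-b_i)_+-\tfrac12w_i .$$
The $S_i$ are disjoint and nonempty. Each $g_i$ is orthogonal to the span $Y$ of the system, and pointwise
$$|g_i|=\tfrac12|w_i-2b_i1_{S_i}|\le\tfrac12w_i .\tag{8}$$
By (3), $e'(g_i)\le\frac32e(w_i)+\eta$.

Lemmas A.1 and A.2, applied to $Y$, give a space $Y'$ of dimension $O(m)$ such that
$$\|g_i\|\le\|\Pi_{Y'}g_i\|+e'(g_i)+5\tau^2\|g_i\| .$$
The last term can be absorbed on the left, and $\sum_i\|\Pi_{Y'}g_i\|^2=O(m)$ by (4).

Let $\chi_i=1_{S_i}/\|1_{S_i}\|$. By (8), the angle between $w_i$ and $\chi_i$ has sine at most $2\|g_i\|$. So $e(\chi_i)\le e(w_i)+2\|g_i\|$, and therefore
$$e(\chi_i)^2\le O(\eta^2)+\mu_i',\qquad\mu_i'\ge0,\qquad\sum_i\mu_i'=O(m).$$

**From classes to the whole space.** Let $W$ be the code space of the $S_i$. For $w=\sum_ic_i\chi_i$, Lemma A.1 gives
$$e(w)^2\le O(\eta^2)\|w\|^2+\Big(4\sum_i\mu_i'c_i^2+\|\Pi_Mw\|^2\Big).$$
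The term in parentheses is a positive semidefinite form on $W$ with trace $O(m)$.

If $j+1\le2C_1m$, then (1) is trivial. Otherwise put $j'=j-C_1m\ge0$, so that $j'+1\ge(j+1)/2$. Let $W_0\subseteq W$ be the orthogonal complement of the top $j'$ eigenvectors of that form, or $\{0\}$ if $j'\ge\dim W$. Then $\dim W_0\ge d-j$, and on $W_0$
$$e(w)\le\epsilon\|w\|,\qquad\epsilon^2=O\Big(\eta^2+\frac m{j+1}\Big).$$
We may assume $\epsilon<1$. Then $\mathcal F_0=\Pi_{\mathcal F}W_0$ has codimension at most $j$ in $\mathcal F$. The angle between $w$ and $\Pi_{\mathcal F}w$ has sine at most $\epsilon$, so every unit vector of $\mathcal F_0$ is within $\epsilon$ of $W$. This proves (1).

**The lower bound in (2).** Since $\eta_0\le1$, we may assume $\Delta_0<1$. Let $W$ be optimal, let $v\in\mathcal F$ with $\|v\|\le1$, and put $w=\Pi_Wv$. For $b\ge0$, the function $(w-b)_+$ lies in $W$ and has norm at most one. It is within $\Delta_0$ of both $(v-b)_+$ and $\mathcal F$. Hence $\eta_0\le2\Delta_0$. ∎

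### A.5 Proof of Corollary 2.4

Take $m=0$, so that $\mathcal F'=\mathcal F$. Starting from the empty system, alternate Lemmas A.6 and A.4 until there are $d$ members. Then threshold them at the levels $b_i$, which are roots of piecewise linear functions.

The construction in Lemma A.6 is explicit, since its random variables appear only in the analysis. In Lemma A.4, find $x$ by minimizing $\max_ie(x_i)$ over $\mathcal X$ subject to $\|x_i-w_i\|\le2\theta$. This is a second-order cone program and does not involve $\eta$.

If $C_0\eta_0^2<\tau^4/2$, each round at least halves $d-k$, and the output has distance $O(\eta_0)=O(\Delta_0)$. Otherwise $\Delta_0\ge\eta_0/2$ is bounded below by a universal constant, and any $d$ classes will do. So we return arbitrary classes if a step fails or a round does not halve $d-k$. ∎

## Appendix B Proofs of the contrastive learning results

Let $(Pf)(a_1)=\mathbb E_{p_+}[f(a_2)\mid a_1]$. Since $\langle f,Pf\rangle=\mathbb E\big[\mathbb E[f(A)|Z]^2\big]$, we have $0\preceq P\preceq I$. Also $\mathcal D(f)=2\langle f,(I-P)f\rangle$, so $\sqrt{\mathcal D}$ is a seminorm.

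### B.1 Proofs of Theorem 3.2 and Corollary 3.3

In operator form, $\mathcal L(h)=-2\operatorname{tr}(P\hat K)+\operatorname{tr}(\hat K^2)$. Let $\Pi$ project onto the span of the coordinates of $h$. The encoders $Bh$ realize every positive semidefinite operator on this span. On such operators $K$, the loss equals $\operatorname{tr}\big((K-\Pi P\Pi)^2\big)$ plus a constant.

The first stationarity condition therefore gives $\hat K=\Pi P\Pi$. It follows that $\hat K\preceq I$ and $\operatorname{Inv}(\hat{\mathcal F}_d)=2(1-\hat\lambda_d)$.

Appending the output $\sqrt s\,g$ changes the loss by $-2s\langle g,(P-\hat K)g\rangle+s^2\|g\|^4$. The second condition thus gives, for $g\in\mathcal G$ and every $i$,
$$(1-\hat\lambda_{i+1})\operatorname{dist}(g,\hat{\mathcal F}_i)^2\le\langle g,(I-\hat K)g\rangle\le\tfrac12\mathcal D(g)+\gamma.\tag{9}$$
Neurons over $\hat{\mathcal F}_d$ have $\mathcal D(g)\le2(1-\hat\lambda_d)$. Taking $i=d+m$ in (9) bounds $\eta_m(\hat{\mathcal F}_d)^2$ by $(1-\hat\lambda_d+\gamma)/(1-\hat\lambda_{d+m+1})$. Theorem 2.3 now gives Theorem 3.2.

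Part 1 of the corollary is the case $j=m=0$. For part 2, the probability equals $\langle\chi_i,(I-P)\chi_i\rangle$, where $\chi_i$ is the normalized indicator of $S_i$. Splitting $\chi_i$ into its projection onto $\hat{\mathcal F}_d$ and a remainder bounds this by $2(1-\hat\lambda_d)+2C\omega=O(\omega)$. For part 3, combine $\|g-\Pi_Wg\|^2\le2\operatorname{dist}(g,\hat{\mathcal F}_d)^2+2C\omega$ with (9) for $i=d$. ∎

### B.2 Proof of Theorem 4.1

Take $c=1/(130C)$, $\alpha=\operatorname{Inv}(\mathcal F)$, $N=2t-1$ and $\eta=\eta_{N-1}(\mathcal F)\le1$. Since $N-1\le2c\delta^2s$, (1) gives $\eta^2\ge\delta^2/(2C)$.

The residuals $g-\Pi_{\mathcal F}g$ of the neurons form a compact set. Each has discrepancy at most $4\alpha$, because $g$ and $\Pi_{\mathcal F}g$ both have discrepancy at most $\alpha$. Choose residuals $r_1,\dots,r_N$ whose Gram matrix $\Gamma$ has maximal determinant. This determinant is positive because $\eta>0$.

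By maximality, each $r_i$ is a farthest residual from the span of the other $N-1$. Its distance from that span is therefore at least $\eta$. Equivalently, $(\Gamma^{-1})_{ii}\le\eta^{-2}$.

Let $E$ be the matrix of the quadratic form $x\mapsto\mathcal D(\sum_ix_ir_i)$. Then $\operatorname{tr}\Gamma^{-1}\le N/\eta^2$ and $\operatorname{tr}E\le4\alpha N$. So fewer than $N/4$ eigenvalues of $\Gamma$ lie below $\eta^2/4$, and fewer than $N/4$ eigenvalues of $E$ exceed $16\alpha$. The two complementary spectral subspaces intersect in dimension greater than $N/2$, hence at least $t$.

This gives a $t$-dimensional space $V\perp\mathcal F$, spanned by combinations of the $r_i$, on which $\mathcal D(u)\le64\alpha\eta^{-2}\|u\|^2$. Let $\mathcal F^+=\mathcal F\oplus V$. The triangle inequality for $\sqrt{\mathcal D}$ and Cauchy–Schwarz give
$$\operatorname{Inv}(\mathcal F^+)\le\alpha+\frac{64\alpha}{\eta^2}\le\frac{130C\alpha}{\delta^2}.\qquad∎$$
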